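\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defin}[1]{\textbf{#1}}
\newcommand{\val}[1]{[\![ #1 ]\!]}
\newcommand{\op}[2]{\langle #1 \rangle_{#2}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PR}{\mathit{Pr}}
\newcommand{\LL}{\mathcal{L}^{\Lambda}}
\newcommand{\Lone}{\mathcal{L}_{B}^{\{1\}}}
\newcommand{\LQ}{\mathcal{L}_{B}^{\mathbb{Q}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{From Compactness to Near-Certainty:\\
A Limit on Languages for Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
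Bjorndahl and Halpern obtain the universal type space from a canonical
model by a translation that takes a language as a parameter. Their
language is not compact, so they cannot use the classical construction
from maximal consistent sets. We show that changing the modalities
cannot remove this difficulty. Take two or more agents and any countable
language generated by the Boolean connectives and by modalities that
express Borel properties of an agent's joint distribution over finitely
many formulas. If the language is compact, then every theory that allows
a formula to have positive probability allows it to have probability
arbitrarily close to $1$. When the modalities are semialgebraic, the
language is compact exactly when it is no more expressive than
probability-$1$ belief. Some regularity is needed for this last
conclusion: each language of the kind above can be made compact by
altering its modalities on a set of Hausdorff dimension zero that lies
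arbitrarily close to the point masses.
\end{abstract}

\section{Introduction}

Logicians and game theorists each have a way of building a structure
that contains all possible states of belief. The logician's
\emph{canonical model} is assembled from maximal consistent sets of
formulas. The game theorist's \emph{universal type space}
\cite{MZ,HeSa98} is assembled from hierarchies of probabilistic beliefs.
Bjorndahl and Halpern \cite{BH} connect the two. They define a
translation from probability models to type spaces, parametrized by a
language, and show that it turns the canonical model for the statements
``agent $i$ gives $\phi$ probability at least $\theta$'' into a
universal type space.

The connection requires a change in the meaning of ``canonical model''.
If every maximal consistent set of a sound finitary proof system is
satisfiable, then the language is \emph{compact}: every finitely
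satisfiable set of formulas is satisfiable. The threshold language is
not compact, since it can require a probability to be positive and
smaller than every $1/m$. Bjorndahl and Halpern, like Aumann
\cite{Aumann}, therefore use satisfiable sets in place of consistent
ones, while Meier \cite{Meier} uses an infinitary proof system.

Once the language is a parameter, a third option appears. Could some
other language be compact and still describe types, at least
approximately? Bjorndahl and Halpern propose studying both richer and
poorer languages, and there are many candidates. A language might
compare probabilities, or assert independence, or ask about the digits
of a probability, without being able to write down the unsatisfiable set
just mentioned.

We show that the answer is no. We allow countably many modalities, each
expressing an arbitrary Borel property of an agent's joint distribution
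over finitely many formulas. We assume at least two agents and a
nonempty countable set of primitive propositions. Theorem~\ref{thm:main}
says that if such a language is compact, then for every satisfiable
theory $\Gamma$, agent $i$, and formula $\phi$,
\[
\sup\{\text{$i$'s probability of $\phi$ at $\omega$} \: : \:
\text{$\omega$ satisfies $\Gamma$}\} \in \{0,1\}.
\]
For instance, the complete description of an agent who regards a coin as
fair also fits an agent who is almost sure of heads. This gives a lower
bound for the central step of the translation in \cite{BH}. That step
associates with each description of an agent the set of measures
compatible with it, and shows that this set is a singleton when the
thresholds are dense. In the canonical model of a compact language, the
set either consists of one point mass or has the largest possible
diameter in total variation (Corollary~\ref{cor:diam}).

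We prove three further results. When each modality meets each line in
finitely many intervals, as semialgebraic ones do, the compact languages
are exactly those that can be translated into the language of
probability-$1$ belief (Theorem~\ref{thm:tame}). This is a maximality
theorem in the spirit of Lindstr\"om \cite{Lind}. Next, with infinitely
many primitive propositions, the zero--one law for propositional events
and countable theories extends to languages that are not generated by
modalities. It suffices that formulas depend only on the state and the
belief hierarchies, that propositions can be renamed, and that
probability-$1$ belief can be asserted and denied
(Theorem~\ref{thm:abs}). Finally, the obstruction is confined to beliefs
close to point masses. Any countable collection of modalities can be
made compact by changing it on a very thin set of such beliefs
(Theorem~\ref{thm:pert}). In particular, for each small $\eps > 0$ there
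is a compact language that distinguishes any two beliefs having no atom
of mass at least $1-\eps$.

Failure of compactness is familiar for particular probability languages,
including those of Fagin, Halpern, and Megiddo \cite{FHM} and of Heifetz
and Mongin \cite{HM}. The usual proofs exhibit an unsatisfiable theory
using the arithmetic available in the language. We know of no earlier
result that covers arbitrary modalities, where no such theory is given
in advance. Our proof uses auxiliary events to turn a single bound on a
probability into arbitrarily accurate bounds, and then appeals to the
connectedness of the simplex.

Several authors have recovered compactness by other means. Pourmahdian
and Zoghifard \cite{PZ}, working without introspection, prove it for the
fragment of the threshold language in which only primitive propositions
may be negated. That fragment does entail bounds on probabilities; our
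results concern languages in which modalities can be negated.
Schr\"oder and Pattinson \cite{SP} prove strong completeness for a logic
of exact probabilities, using rational-valued measures that may be
partially undefined. Gehrke, Jakl, and Reggio \cite{GJR} obtain a
compact logic by changing the space in which measures take their values.
We keep the ordinary semantics throughout.

Some of our tools come from coalgebraic modal logic. Our modalities are
its predicate liftings, and the passage between a language and its
``one-step'' fragment is a standard method there \cite{SP,LPSS}.
Proposition~\ref{pro:can} adapts that method to measurable, introspective
models, using the factoring of worlds from \cite{BH}. The use of a
uniform partition to calibrate probabilities in Lemma~\ref{lem:spread}
is in the tradition of Savage \cite{Savage}.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:com} defines the
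languages and reduces their compactness to a property of measures.
Section~\ref{sec:low} proves the lower bound and its variants, and
Section~\ref{sec:sharp} constructs the examples.
Section~\ref{sec:con} concludes.

\section{Preliminaries} \label{sec:pre}

For a measurable space $Y$, let $\Delta(Y)$ be the set of countably
additive probability measures on $Y$, with the $\sigma$-algebra
generated by the evaluation maps. The law of a measurable map $f$ under
$\mu$ is written $f_{*}\mu$, and $\delta_{y}$ is the point mass at $y$.
When $L$ is finite, $\Delta(L)$ is a simplex with its Euclidean
topology. We write $2 = \{0,1\}$ and identify $\Delta(2)$ with $[0,1]$
by recording the mass of $1$.

Suppose that $\mu_{1}, \mu_{2}, \ldots$ are finitely or countably many
probability measures, and that $g_{1}, g_{2}, \ldots$ are measurable maps
into a finite set $L$ with a common law $x = (g_{r})_{*}\mu_{r}$. Their
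\defin{coupling over $L$} is the measure
\[
\sum_{u \,:\, x(u) > 0} x(u) \bigotimes_{r} \mu_{r}(\,\cdot \mid g_{r} = u).
\]
Its marginals are the $\mu_{r}$, and under it the maps $g_{r}$ agree
almost surely.

By a \defin{Stone space} we mean a nonempty compact metrizable space
with a base of clopen sets. Such a space is a continuous image of
$2^{\N}$ and admits only countably many continuous maps into any finite
set. A Borel probability measure on it is determined by its values on
clopen sets. If $h$ is a continuous surjection between Stone spaces,
then $h_{*}$ is surjective.

We use two facts about Polish spaces $Y$ and $Z$; see
\cite[Section 7.7]{BS}. First, a Borel subset of $Y \times Z$ whose
sections over $Y$ are all nonempty contains the graph of a universally
measurable map $Y \to Z$ (the Jankov--von Neumann theorem). Second,
universally measurable maps are closed under composition, and
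$\mu \mapsto \mu(E)$ is universally measurable on $\Delta(Z)$ whenever
$E \subseteq Z$ is universally measurable.

Throughout, $I = \{1, \ldots, n\}$ is a set of $n \geq 2$ agents and
$\Phi$ is a nonempty, finite or countably infinite set of primitive
propositions. The Stone space $X = 2^{\Phi}$ is the space of
\defin{states}. As in \cite{BH}, a \defin{probability model} is a tuple
$\M = (\Omega, (\PR_{i})_{i \in I}, \pi)$, where
\begin{itemize}
\item $\Omega$ is a measurable space of worlds, and $\pi(p)$ is an event
for each $p \in \Phi$;
\item each $\PR_{i}: \Omega \to \Delta(\Omega)$ is measurable;
\item $\PR_{i}(\omega)$ gives probability $1$ to every event containing
the \defin{cell} $\{\omega' : \PR_{i}(\omega') = \PR_{i}(\omega)\}$.
\end{itemize}
The last requirement is called introspection. A \defin{pointed model} is
a model together with one of its worlds. We write $d_{0}(\omega) \in X$
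for the state determined by $\pi$ at $\omega$.

\section{Compact Languages} \label{sec:com}

\subsection{Modalities}

A \defin{modality} of arity $k \geq 1$ is a Borel set
$S \subseteq \Delta(2^{k})$. From now on, $\Lambda$ denotes a countable
set of modalities. The language $\LL$ is given by the grammar
\[
\phi ::= p \mid \lnot\phi \mid \phi \land \phi \mid
\op{S}{i}(\phi_{1}, \ldots, \phi_{k}),
\]
where $p \in \Phi$, $i \in I$, and $S \in \Lambda$ has arity $k$. In any
model, the truth values of a tuple
$\vec\phi = (\phi_{1}, \ldots, \phi_{k})$ define a map
$\Omega \to 2^{k}$. The formula $\op{S}{i}\vec\phi$ is true at $\omega$
when the law of this map under $\PR_{i}(\omega)$ belongs to $S$. By
induction, the set $\val{\phi}$ of worlds where $\phi$ is true is an
event. We often specify a tuple by describing the corresponding map.
Since negation is available, we may also use the complement of a
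modality as though it were in $\Lambda$.

The threshold operator $B_{i}^{\theta}$ comes from the unary modality
$B^{\theta} = [\theta,1]$. We write $\LQ$ for the language with all
rational thresholds in $[0,1]$, and $\Lone$ for the language whose only
modality is $B^{1}$. Polynomial inequalities between probabilities,
including comparisons, bounds on conditional probabilities, and
independence statements, are further examples of modalities.

A set of formulas is \defin{satisfiable} if all its members are true in
some one pointed model. The language is \defin{compact} if every set
whose finite subsets are satisfiable is itself satisfiable. The
\defin{description} of a world is the set of formulas true there. Let
$\mathit{Mod}_{i}$ be the set of formulas of the form
$\op{S}{i}\vec\phi$, and call their Boolean combinations
\defin{$i$-formulas}. The \defin{$i$-description}
$d_{i}(\omega) \in 2^{\mathit{Mod}_{i}}$ records which members of
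$\mathit{Mod}_{i}$ are true at $\omega$. It depends only on
$\PR_{i}(\omega)$.

Call $\LL$ \defin{trivial} if each formula $\op{S}{i}\vec\phi$ is either
valid or unsatisfiable. In a trivial language, every formula is
equivalent to a propositional one.

\subsection{From formulas to measures}

It is easier to work with one measure than with a whole model. Given a
Stone space $K$, a \defin{condition} on $K$ is a set of the form
\[
\{\mu \in \Delta(K) : f_{*}\mu \in S\}
\quad\text{or}\quad
\{\mu \in \Delta(K) : f_{*}\mu \notin S\},
\]
where $S \in \Lambda$ has arity $k$ and $f: K \to 2^{k}$ is continuous.
Write $\mu \sim \nu$ when $\mu$ and $\nu$ satisfy the same conditions.
Conditions pull back along any continuous map $h$, so $\mu \sim \nu$
implies $h_{*}\mu \sim h_{*}\nu$. We say that $\Lambda$ is
\defin{one-step compact} if, on every Stone space, every family of
conditions with the finite intersection property has nonempty
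intersection.

To derive this property from compactness, we need infinitely many
formulas about which an agent may hold arbitrary beliefs. Even when
$\Phi$ is finite, the beliefs of a second agent supply them. We begin
with a way of assembling models.

\begin{lemma} \label{lem:glue}
Let $i \neq j$ be agents. Given pointed models $(\M_{l}, \omega_{l})$,
states $x_{l}$, and probability weights $\rho_{l}$ for
$l = 1, \ldots, m$, there is a pointed model in which $i$'s belief is
$\sum_{l} \rho_{l}\delta_{\omega_{l}'}$, where
$d_{0}(\omega_{l}') = x_{l}$ and $d_{j}(\omega_{l}') = d_{j}(\omega_{l})$.
\end{lemma}

\begin{proof}
Take the disjoint union of the $\M_{l}$ and add measurable points
$\omega_{l}'$ with states $x_{l}$. At every new world, give $i$ the
stated belief. At $\omega_{l}'$, give each other agent her belief at
$\omega_{l}$. The cell of $i$ at a new world contains all the new
worlds. Every other belief already occurs in some $\M_{l}$, and its new
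cell contains its old one. Thus introspection holds. Truth at the old
worlds is unchanged, and $j$ has the same belief at $\omega_{l}'$ as at
$\omega_{l}$.
\end{proof}

\begin{lemma} \label{lem:ind}
If $\LL$ is not trivial, there are $2$-formulas
$\chi_{0}, \chi_{1}, \ldots$ such that every assignment of truth values
to finitely many of them is satisfiable.
\end{lemma}

\begin{proof}
For $\{i,j\} = \{1,2\}$, we find an $i$-formula $\alpha_{i}$ and an
operation $O_{i}$ from $j$-formulas to $i$-formulas with the following
property.
\begin{quote}
$(*)$ For every pointed model $(\M,\omega)$ and truth value $b$, there
is a pointed model in which $\alpha_{i}$ has value $b$ and, for every
$j$-formula $\chi$, the formula $O_{i}\chi$ has the value that $\chi$
has at $\omega$.
\end{quote}
This suffices. Put $\chi^{i}_{0} = \alpha_{i}$ and
$\chi^{i}_{r+1} = O_{i}\chi^{j}_{r}$. Induction on $r$, for both agents
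at once, shows that every assignment to
$\chi^{i}_{0}, \ldots, \chi^{i}_{r}$ is satisfiable.

Choose a formula $\op{S}{i'}\vec\phi$ of least modal depth that is
neither valid nor unsatisfiable. Its arguments are equivalent to
propositional formulas, so they take their values in a set
$V \subseteq 2^{k}$ with $|V| \leq |X|$. Both $S$ and its complement
meet $\Delta(V)$.

Suppose first that $\delta_{v} \in S$ and $\delta_{u} \notin S$ for some
$u, v \in 2^{k}$. For any formula $\chi$, let $O_{i}\chi$ be $\op{S}{i}$
applied to the map that equals $v$ on $\chi$ and $u$ on $\lnot\chi$.
Let $\alpha_{i} = O_{i}p$ for some $p \in \Phi$. Then $(*)$ follows from
Lemma~\ref{lem:glue} with $m = 1$ and a state in which $p$ has value $b$.

Otherwise, after passing to the complement if necessary, $S$ contains no
point mass. Choose $\rho \in S$ whose support $\{v_{1}, \ldots, v_{m}\}$
has least size. Then $2 \leq m \leq |X|$, so there are satisfiable,
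mutually exclusive, and exhaustive propositional formulas
$\xi_{1}, \ldots, \xi_{m}$. Let $F$ be the map that equals $v_{l}$ on
$\xi_{l}$. The formula $\gamma_{j} = \op{S}{j}F$ can be true and can be
false. For $l \in \{1,2\}$, let $O_{i}^{l}\chi$ be $\op{S}{i}$ applied
to the map obtained from $F$ by changing its value on
$\xi_{l} \land \lnot\chi$ to $v_{3-l}$.

Consider the belief $\sum_{l=1}^{m} \rho(v_{l})\delta_{\omega_{l}'}$,
where $\xi_{l}$ holds at $\omega_{l}'$. For $l \in \{1,2\}$, the law of
the modified map is $\rho$ if $\chi$ holds at $\omega_{l}'$, and
otherwise has support of size $m-1$. Hence, under this belief,
$O_{i}^{l}\chi$ is true exactly when $\chi$ holds at $\omega_{l}'$. Put
$O_{i} = O_{i}^{1}$ and $\alpha_{i} = O_{i}^{2}\gamma_{j}$. To obtain
$(*)$, apply Lemma~\ref{lem:glue} with $\omega_{1} = \omega$ and with
$\omega_{2}$ a world where $\gamma_{j}$ has value $b$.
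\end{proof}

\begin{proposition} \label{pro:one}
If $\LL$ is compact and not trivial, then $\Lambda$ is one-step compact.
\end{proposition}

\begin{proof}
Conditions pull back, and measures lift, along a continuous surjection
$2^{\N} \to K$. So it is enough to treat $K = 2^{\N}$. The formulas of
Lemma~\ref{lem:ind} define a measurable map $\chi: \Omega \to 2^{\N}$ in
every model. A continuous map $2^{\N} \to 2^{k}$ depends on finitely
many coordinates. Thus, for each condition $C$, there is a formula
$\psi_{C}$ that is true at $\omega$ exactly when
$\chi_{*}\PR_{1}(\omega) \in C$.

Suppose that $\mu$ satisfies finitely many given conditions. These
depend only on the joint law of finitely many coordinates. By
Lemmas~\ref{lem:glue} and~\ref{lem:ind}, there is a pointed model in
which agent $1$ gives the corresponding formulas $\chi_{r}$ that joint
law. So a family of conditions with the finite intersection property
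yields a finitely satisfiable set of formulas $\psi_{C}$. If $\omega$
satisfies all of them, then $\chi_{*}\PR_{1}(\omega)$ satisfies all the
conditions.
\end{proof}

\subsection{From measures to worlds}

For the opposite direction, we factor worlds into states and types as
in \cite{BH}. Let $T_{i}$ be the closure in $2^{\mathit{Mod}_{i}}$ of
the set of all $i$-descriptions. When the language is compact, taking
the closure adds nothing. Define the Stone spaces
\[
W = X \times \prod_{j \in I} T_{j}
\qquad\text{and}\qquad
K_{i} = X \times \prod_{j \neq i} T_{j}.
\]
Every formula $\phi$ is a Boolean combination of primitive propositions
and members of the sets $\mathit{Mod}_{j}$, so it defines a clopen set
$[\phi] \subseteq W$. In any model, $d = (d_{0}, \ldots, d_{n})$ is a
measurable map into $W$, and $d^{-1}([\phi]) = \val{\phi}$.

For $t \in T_{i}$, let $[\phi]_{t} \subseteq K_{i}$ be the section of
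$[\phi]$ at $t$. A tuple likewise defines a continuous map
$[\vec\phi]_{t}: K_{i} \to 2^{k}$. Let $\PP_{t}$ be the set of
$\mu \in \Delta(K_{i})$ such that, for every formula
$\op{S}{i}\vec\phi$,
\begin{equation} \label{eqn:pt}
([\vec\phi]_{t})_{*}\mu \in S
\quad\Longleftrightarrow\quad
\text{$t$ makes $\op{S}{i}\vec\phi$ true}.
\end{equation}
These are the beliefs compatible with $t$. They correspond to the sets
of the same name in \cite{BH}, except that we build in introspection by
fixing $i$'s own coordinate.

\begin{lemma} \label{lem:law}
Let $(\M,\omega)$ be a pointed model, let $t = d_{i}(\omega)$, and let
$\mu$ be the marginal of $d_{*}\PR_{i}(\omega)$ on $K_{i}$. Then
$\mu([\phi]_{t}) = \PR_{i}(\omega)(\val{\phi})$ for every $\phi$, and
$\mu \in \PP_{t}$.
\end{lemma}

\begin{proof}
Since the language is countable, $d_{i}^{-1}(t)$ is an event. It
contains $i$'s cell at $\omega$, so it has probability $1$. Hence
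$d_{*}\PR_{i}(\omega) = \delta_{t} \otimes \mu$, and both claims follow.
\end{proof}

\begin{proposition} \label{pro:can}
Suppose that $\Lambda$ is one-step compact.
\begin{enumerate}
\item[(a)] For each $t \in T_{i}$, the set $\PP_{t}$ is nonempty and is
an equivalence class of $\sim$.
\item[(b)] Given $i$, $t \in T_{i}$, and $\nu \in \PP_{t}$, there is a
model with set of worlds $W$ in which $\val{\phi} = [\phi]$ for every
$\phi$, and $\PR_{i}(w) = \delta_{t} \otimes \nu$ whenever $w_{i} = t$.
\item[(c)] $\LL$ is compact.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each instance of (\ref{eqn:pt}) is a condition on $K_{i}$. Both the
map $[\vec\phi]_{t}$ and the right-hand side are locally constant in
$t$. So any finitely many of these conditions coincide with the
corresponding ones for a nearby $i$-description $t'$, and they have a
common solution by Lemma~\ref{lem:law}. One-step compactness gives
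$\PP_{t} \neq \emptyset$. Every clopen subset of $K_{i}$ has the form
$[\phi]_{t}$, so (\ref{eqn:pt}) decides every condition on $K_{i}$.
Thus $\PP_{t}$ is an equivalence class.

(b) By the same local constancy, $\{(s,\mu) : \mu \in \PP_{s}\}$ is a
Borel subset of $T_{j} \times \Delta(K_{j})$ for each $j$. Choose
universally measurable maps $b_{j}$ with $b_{j}(s) \in \PP_{s}$.
Changing one value, we may assume that $b_{i}(t) = \nu$. Give $W$ the
$\sigma$-algebra of universally measurable sets, let $\pi(p) = [p]$, and
let $\PR_{j}(w)$ be the unique extension of
$\delta_{w_{j}} \otimes b_{j}(w_{j})$ to this $\sigma$-algebra. The facts
recalled in Section~\ref{sec:pre} show that $\PR_{j}$ is measurable.
Agent $j$'s cell at $w$ contains the event $\{w' : w_{j}' = w_{j}\}$,
which has probability $1$. The identity $\val{\phi} = [\phi]$ follows by
induction, with (\ref{eqn:pt}) as the modal step.

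(c) If $\Gamma$ is finitely satisfiable, the clopen sets $[\phi]$ for
$\phi \in \Gamma$ have the finite intersection property. A common point
satisfies $\Gamma$ in any model given by (b).
\end{proof}

\section{The Lower Bound} \label{sec:low}

\subsection{Spreading a bound}

Suppose that a theory forces some event to have probability at most
$a < 1$. We can impose copies of that theory on many overlapping events,
each copy with its own auxiliary events. The next definition lists what
we need to know about the sets of distributions obtained in this way.

A \defin{constraint system} assigns to each nonempty finite set $L$ a
family $\E(L)$ of subsets of $\Delta(L)$, such that:
\begin{enumerate}
\item[(E1)] if $h: L \to L'$ is surjective, $Z \in \E(L)$, and
$Z' \in \E(L')$, then $h_{*}(Z) \in \E(L')$ and
$h_{*}^{-1}(Z') \in \E(L)$;
\item[(E2)] $\E(L)$ is closed under binary intersections;
\item[(E3)] every countable subfamily of $\E(L)$ with the finite
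intersection property has nonempty intersection.
\end{enumerate}

\begin{lemma} \label{lem:spread}
If a constraint system contains a nonempty set $Y \in \E(2)$ with
$0 < \sup Y < 1$, then every member of every $\E(L)$ is closed.
\end{lemma}

\begin{proof}
For any $Y' \in \E(2)$, the set
${\downarrow}Y' = \{s \in [0,1] : s \leq y \text{ for some } y \in Y'\}$
is in $\E(2)$. Indeed, we can pull $Y'$ back to $\{0,1,2\}$ along the
indicator of $\{1,2\}$, and push the result forward along the indicator
of $\{1\}$.

We claim that whenever $0 \leq c < c' \leq 1$, there is a set
$J \in \E(2)$ with
\begin{equation} \label{eqn:J}
[0,c] \subseteq J \subseteq [0,c'].
\end{equation}
Let $a = \sup Y$. For an integer $N$, define $m$ by
$m/N < a \leq (m+1)/N$, and let $\ell = \lfloor cN \rfloor + 1$. Since
$0 < a < 1$, both $m$ and $N - m$ tend to infinity with $N$. Fix $N$ so
large that $0 < m < N$ and
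\[
\frac{\ell}{N} + \max\Bigl\{\frac{1}{m}, \frac{1}{N-m}\Bigr\} \leq c'.
\]
In particular, $0 < \ell < N$. Let $Q$ be the set of distributions on
$\{1, \ldots, N\}$ under which the mass of every $m$-element set lies in
${\downarrow}Y$. By (E1) and (E2), $Q$ belongs to the system. It
contains the uniform distribution.

Take $x \in Q$ and put $s = x(\{1, \ldots, \ell\})$. If $\ell \geq m$,
averaging over the $m$-element subsets of $\{1, \ldots, \ell\}$ gives
\[
s\,\frac{m}{\ell} \leq a \leq \frac{m+1}{N},
\qquad\text{so}\qquad s \leq \frac{\ell}{N} + \frac{1}{m}.
\]
If $\ell < m$, we average over the $(N-m)$-element subsets of
$\{\ell+1, \ldots, N\}$. Each has mass at least $1 - a$, so
\[
(1-s)\,\frac{N-m}{N-\ell} \geq 1 - a \geq \frac{N-m-1}{N},
\qquad\text{and}\qquad s \leq \frac{\ell}{N} + \frac{1}{N-m}.
\]
Thus the image $Y'$ of $Q$ under the indicator of $\{1, \ldots, \ell\}$
lies in $[0,c']$ and contains $\ell/N > c$. The set $J = {\downarrow}Y'$
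satisfies (\ref{eqn:J}).

Now let $Z \in \E(L)$, where we may assume $|L| \geq 2$, and let $y$ be
in the closure of $Z$. For each $u \in L$ with $y(u) < 1$ and each
integer $r \geq 1$, choose $J_{u,r}$ as in (\ref{eqn:J}) with
$y(u) < c < c' \leq y(u) + 1/r$. The sets $\{x : x(u) \in J_{u,r}\}$
belong to $\E(L)$ and are neighborhoods of $y$ in $\Delta(L)$. Together
with $Z$, they have the finite intersection property. By (E3), some
$x \in Z$ lies in all of them. Then $x(u) \leq y(u)$ for every $u \in L$,
so $x = y$.
\end{proof}

\subsection{The zero--one law}

A language with negation can impose both a modality and its complement.
They cannot both be closed unless one is empty, and this is how
Lemma~\ref{lem:spread} rules out bounds.

\begin{proposition} \label{pro:zero}
Suppose that $\Lambda$ is one-step compact. If $K$ is a Stone space,
$\mu \in \Delta(K)$, and $A \subseteq K$ is clopen with $\mu(A) > 0$,
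then $\sup\{\nu(A) : \nu \sim \mu\} = 1$.
\end{proposition}

\begin{proof}
Let $\E(L)$ consist of the sets $g_{*}(C)$, where $g: H \to L$ is a
continuous surjection from a Stone space and $C$ is the intersection of
a family of conditions on $H$. We check that this is a constraint
system.

Images in (E1) are obtained by composition. For preimages, let
$h: L \to L'$ be surjective and let $Z' = g_{*}(C)$ with $g: H \to L'$.
Form the Stone space
\[
H' = \{(z,u) \in H \times L : g(z) = h(u)\},
\]
and pull the conditions defining $C$ back to $H'$. The projection
$H' \to L$ is surjective. The $L$-marginal of a measure satisfying these
conditions lies in $h_{*}^{-1}(Z')$. Every member of $h_{*}^{-1}(Z')$
arises in this way, by coupling over $L'$.

For (E2) and (E3), take finitely or countably many sets
$Z_{r} = (g_{r})_{*}(C_{r})$, with $g_{r}: H_{r} \to L$. Form
\[
H = \Bigl\{(z_{r})_{r} \in \prod_{r} H_{r} :
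g_{1}(z_{1}) = g_{2}(z_{2}) = \cdots\Bigr\},
\]
let $g: H \to L$ be the common value, and pull all the conditions back
to $H$. The map $g$ is surjective. If $C$ is the intersection of the
pulled-back conditions, then $g_{*}(C) = \bigcap_{r} Z_{r}$, again by
coupling. This proves (E2). Suppose that the $Z_{r}$ have the finite
intersection property, and fix $R$ and $x \in \bigcap_{r \leq R} Z_{r}$.
For $r \leq R$, choose $\mu_{r} \in C_{r}$ with image $x$. For $r > R$,
choose any $\mu_{r}$ with image $x$, which is possible because $g_{r}$
is surjective. The coupling over $L$ satisfies all the conditions coming
from $r \leq R$. One-step compactness now gives $C \neq \emptyset$,
proving (E3).

We may assume $A \neq K$, so that the indicator of $A$ is surjective.
Then $Y = \{\nu(A) : \nu \sim \mu\}$ is in $\E(2)$, and $\sup Y > 0$.
Suppose that $\sup Y < 1$. Each $k$-ary $S \in \Lambda$ and its
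complement belong to $\E(2^{k})$, so both are closed by
Lemma~\ref{lem:spread}. The simplex is connected, so $S$ is empty or is
the whole simplex. But then all measures on $K$ are equivalent, and
$Y = [0,1]$, a contradiction.
\end{proof}

\begin{theorem} \label{thm:main}
Let $n \geq 2$, let $\Phi$ be nonempty and countable, and let $\Lambda$
be a countable set of modalities for which $\LL$ is compact. Suppose
that agent $i$ gives a formula $\phi$ positive probability at a world
$\omega$. Then for every $\eps > 0$ there is a pointed model, with the
same $\LL$-description as $\omega$, in which $i$ gives $\phi$
probability greater than $1 - \eps$.
\end{theorem}

\begin{proof}
If the language is trivial, take a model with two worlds, the first with
the state of $\omega$ and the second with a state satisfying $\phi$, and
let every agent always be sure of the second.

Otherwise, $\Lambda$ is one-step compact by Proposition~\ref{pro:one}.
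Let $t$ and $\mu \in \PP_{t}$ be as in Lemma~\ref{lem:law}, so that
$\mu([\phi]_{t}) > 0$. Proposition~\ref{pro:zero} gives $\nu \sim \mu$
with $\nu([\phi]_{t}) > 1 - \eps$. By Proposition~\ref{pro:can}(a),
$\nu \in \PP_{t}$. The world $d(\omega)$ in the model of
Proposition~\ref{pro:can}(b) is as required.
\end{proof}

This is the zero--one law stated in the introduction. Applied to $p$ and
to $\lnot p$, it shows that descriptions in a compact language do not
determine even first-order beliefs. The universal type space contains
all belief hierarchies, so it has distinct worlds with the same
description. It therefore cannot be recovered from a construction that
has one world for each description.

The second agent cannot be dropped when $\Phi$ is finite. With one
agent, one proposition $p$, and the single modality $B^{1/2}$,
introspection leaves only finitely many inequivalent formulas. That
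language is compact, and it can say that $p$ has probability exactly
$1/2$.

We can also state the bound in terms of the sets $\PP_{t}$. The total
variation distance between $\mu$ and $\nu$ is
$\sup_{E}|\mu(E) - \nu(E)|$, which is at most $1$.

\begin{corollary} \label{cor:diam}
Suppose that $\LL$ is compact, and let $t \in T_{i}$.
\begin{enumerate}
\item[(a)] Either $\PP_{t}$ consists of a single point mass, or its
diameter in total variation is $1$.
\item[(b)] If $B^{1} \in \Lambda$, then for every $\mu \in \PP_{t}$,
every $y$ in the support of $\mu$, and every $\eps > 0$, some
$\nu \in \PP_{t}$ has $\nu(\{y\}) > 1 - \eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
If the language is trivial, then $B^{1} \notin \Lambda$, each $T_{j}$ is
a point, and $\PP_{t} = \Delta(X)$. So assume that it is not trivial.
Then $\Lambda$ is one-step compact and $\PP_{t}$ is an equivalence class.

(a) Unless $\PP_{t}$ is a single point mass, there are a clopen set $A$
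and measures $\mu, \mu' \in \PP_{t}$, possibly equal, with $\mu(A) > 0$
and $\mu'(K_{i} \setminus A) > 0$. Apply Proposition~\ref{pro:zero} to
both.

(b) Add an isolated point $*$ to $K_{i}$, and let $h$ fix $K_{i}$ and
send $*$ to $y$. Pull back along $h$ all the conditions satisfied by
$\mu$, and add the condition that $K_{i}$ does not have probability $1$.
Given finitely many of these conditions, choose a clopen neighborhood of
$y$ in $K_{i}$ on which the maps involved are constant. Moving its
$\mu$-mass, which is positive, to $*$ satisfies them all. By one-step
compactness, there is a measure $\mu'$ with $h_{*}\mu' \sim \mu$ and
$\mu'(\{*\}) > 0$. Proposition~\ref{pro:zero} gives $\nu' \sim \mu'$
with $\nu'(\{*\}) > 1 - \eps$. Take $\nu = h_{*}\nu'$.
\end{proof}

\subsection{Tame modalities}

For the modalities ordinarily used in probability logic, we can identify
the compact languages exactly. Call a modality \defin{tame} if its
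intersection with every line is a finite union of points and intervals.
Every semialgebraic modality, that is, every Boolean combination of
polynomial inequalities with real coefficients, is tame.

\begin{theorem} \label{thm:tame}
Let $\Lambda$ be a countable set of tame modalities. Then $\LL$ is
compact if and only if each of its formulas is equivalent to a formula
of $\Lone$.
\end{theorem}

\begin{proof}
The ``if'' direction follows from the familiar compactness of $\Lone$,
which is also the case $\Lambda = \emptyset$ of Theorem~\ref{thm:pert}
below. For the converse, we may assume that $\LL$ is not trivial, so
that $\Lambda$ is one-step compact. It suffices to show that membership
in each $S \in \Lambda$ depends only on the support of a distribution,
since $B_{i}^{1}$ can express which values of a tuple have positive
probability.

Suppose that two distributions with the same support disagree about
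$S$. We can pass from the first to the second by finitely many transfers
of mass from a coordinate that is too large to one that is too small,
keeping the support fixed. Some transfer changes membership in $S$.
After complementing $S$ if necessary, we have a segment in a direction
$e = \delta_{v} - \delta_{u}$ that starts outside $S$ and ends inside
$S$. Along it, the coordinates $u$ and $v$ are bounded below by some
$c > 0$.

Let $K = 2^{k} \times (\N \cup \{\infty\})$, where the second factor is
the one-point compactification, and let $g: K \to 2^{k}$ be the
projection. For $m, l \in \N$, obtain $g_{m}$ from $g$ by sending
$(u,m)$ to $v$, and obtain $g_{m,l}$ from $g_{m}$ by also sending
$(v,l)$ to $u$. These maps are continuous. Consider the conditions
\begin{equation} \label{eqn:piv}
g_{*}\mu \notin S, \qquad (g_{m})_{*}\mu \in S, \qquad
(g_{m,l})_{*}\mu \notin S \qquad (m, l \in \N).
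\end{equation}
Given $N \geq 1$, divide the segment into equal steps $\eta e$ with
$0 < \eta \leq c/N$. Some division point $y$ has $y \notin S$ and
$y + \eta e \in S$. Put mass $\eta$ on each of $(u,m)$ and $(v,m)$ for
$m < N$, and distribute the remaining mass over
$2^{k} \times \{\infty\}$ so that $g$ has law $y$. This measure
satisfies (\ref{eqn:piv}) for $m, l < N$.

By one-step compactness, some $\mu$ satisfies all of (\ref{eqn:piv}).
Write $x = g_{*}\mu$, $a_{m} = \mu(\{(u,m)\})$, and
$b_{l} = \mu(\{(v,l)\})$. Then
\[
x \notin S, \qquad x + a_{m}e \in S, \qquad
x + (a_{m} - b_{l})e \notin S.
\]
The first two statements imply $a_{m} > 0$. Both sequences are summable,
so they tend to $0$. By tameness, there is an $s_{0} > 0$ such that
$x + se \in S$ for all $s \in (0,s_{0})$. Choosing $m$ with
$a_{m} < s_{0}$, and then $l$ with $b_{l} < a_{m}$, contradicts the
third statement.
\end{proof}

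\subsection{Abstract languages}

A language may have formulas, such as assertions of common belief, that
are not built in finitely many steps from modalities.
Lemma~\ref{lem:spread} applies to these as well. In this subsection,
$\Phi$ is countably infinite.

For an injection $\sigma: \Phi \to \Phi$, let $\M^{\sigma}$ be the model
obtained from $\M$ by replacing $\pi$ with $\pi \circ \sigma$. An
\defin{abstract language} is a collection $\mathcal{L}$ of properties of
pointed models, called formulas, such that:
\begin{itemize}
\item pointed models with the same $\LQ$-description satisfy the same
formulas of $\mathcal{L}$;
\item for each $\phi \in \mathcal{L}$ and each injection $\sigma$, some
$\phi^{\sigma} \in \mathcal{L}$ holds in $(\M,\omega)$ exactly when
$\phi$ holds in $(\M^{\sigma},\omega)$;
\item $B_{i}^{1}\beta$ and $\lnot B_{i}^{1}\beta$ belong to
$\mathcal{L}$ for every agent $i$ and propositional formula $\beta$.
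\end{itemize}
The first requirement says that formulas speak only about the state and
the belief hierarchies. We assume neither measurability nor closure
under Boolean connectives.

\begin{theorem} \label{thm:abs}
Let $\Phi$ be countably infinite, and let $\mathcal{L}$ be an abstract
language in which every countable, finitely satisfiable set is
satisfiable. For every countable satisfiable
$\Gamma \subseteq \mathcal{L}$, agent $i$, and propositional formula
$\beta$, the supremum of $\PR_{i}(\omega)(\val{\beta})$ over pointed
models of $\Gamma$ is $0$ or $1$.
\end{theorem}

\begin{proof}
Fix $i$. For countable $\Gamma$ and continuous $f: X \to L$, let
$Z(\Gamma,f)$ be the set of laws of $f \circ d_{0}$ under
$\PR_{i}(\omega)$, as $(\M,\omega)$ ranges over the pointed models of
$\Gamma$. We show that these sets form a constraint system. One of them
is $Z(\{\lnot B_{i}^{1}\lnot p\}, p) = (0,1]$, which is not closed, so
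the theorem then follows from Lemma~\ref{lem:spread}.

Fix injections $\sigma_{1}, \sigma_{2}, \ldots$ of $\Phi$ into itself
with disjoint ranges. We first explain how to combine finitely many
pointed models $(\M_{r},\omega_{r})$. In each, restrict all measures to
the $\sigma$-algebra generated by the $\LQ$-formulas. The belief maps
remain measurable, by the monotone class theorem. The cells of an agent
$j$ become the sets of worlds with a given $j$-description in $\LQ$, so
they are events and have probability $1$ under the corresponding belief.
The $\LQ$-descriptions are unchanged.

Let $\gamma$ be any coupling of $i$'s beliefs at the worlds
$\omega_{r}$. On $\prod_{r}\Omega_{r}$, let each agent's belief at $w$
be the product of her beliefs at the $w_{r}$, with one exception. On the
product of $i$'s cells at the $\omega_{r}$, let $i$'s belief be
$\gamma$. These belief maps are measurable. Each is constant on products
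of cells and gives the relevant product probability $1$, so
introspection holds. Interpret $\sigma_{r}(p)$ as $p$ is interpreted in
the $r$th factor, and interpret the remaining propositions as false.
Call the resulting model $\M$. Every belief has the original beliefs as
its marginals. By induction on formulas, $(\M^{\sigma_{r}},w)$ therefore
has the same $\LQ$-description as $(\M_{r},w_{r})$.

Now take finitely or countably many sets
$Z_{r} = Z(\Gamma_{r},f_{r}) \subseteq \Delta(L)$. Write
$f^{\sigma}(x) = f(x \circ \sigma)$, and put
\[
\Gamma^{*} = \bigcup_{r} \Bigl(\Gamma_{r}^{\sigma_{r}} \cup
\{B_{i}^{1}(f_{1}^{\sigma_{1}} = f_{r}^{\sigma_{r}})\}\Bigr).
\]
Each equation here is a propositional formula, since the maps depend on
finitely many coordinates. We have
$Z(\Gamma^{*},f_{1}^{\sigma_{1}}) \subseteq \bigcap_{r} Z_{r}$. For
finitely many sets, equality holds, by the construction above with
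$\gamma$ the coupling over $L$. This proves (E2). It also shows that
$\Gamma^{*}$ is finitely satisfiable whenever the $Z_{r}$ have the finite
intersection property, which gives (E3).

For (E1), images are obtained by composition. Given a surjection
$h: L \to L'$ and a set $Z' = Z(\Gamma_{2},f_{2}) \subseteq \Delta(L')$,
choose a continuous surjection $f: X \to L$. Form $\Gamma^{*}$ from
$(\Gamma_{1},f_{1}) = (\emptyset, h \circ f)$ and $(\Gamma_{2},f_{2})$.
Since $Z(\emptyset,f) = \Delta(L)$, coupling over $L'$ shows that
$Z(\Gamma^{*},f^{\sigma_{1}}) = h_{*}^{-1}(Z')$.
\end{proof}

\section{Sharpness} \label{sec:sharp}

We return to an arbitrary nonempty countable $\Phi$.
Theorem~\ref{thm:tame} might suggest that every compact language is
qualitative. In fact, compactness places no restriction on what the
modalities mean away from the point masses. The idea is to reserve a
thin set of nearly certain beliefs whose digits list the conditions that
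they are to satisfy.

\begin{theorem} \label{thm:pert}
Let $0 < \eps \leq 1/3$. There are Borel sets
$N_{k} \subseteq \Delta(2^{k})$, for $k \geq 1$, with the following
properties.
\begin{enumerate}
\item[(a)] $N_{k}$ has Hausdorff dimension $0$. Each of its points has
an irrational coordinate and a coordinate greater than $1 - \eps$.
\item[(b)] For every countable $\Lambda$, one can choose for each
$k$-ary $S \in \Lambda$ a modality $\tilde{S}$ that agrees with $S$
outside $N_{k}$, so that
$\tilde\Lambda = \{\tilde{S} : S \in \Lambda\} \cup \{B^{1}\}$ is
one-step compact. In particular, $\mathcal{L}^{\tilde\Lambda}$ is
compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $M \geq 1$ with $\sum_{l \geq M} 2 \cdot 4^{-l^{2}} < \eps$, and
a bijection $q$ from $\{1,2,\ldots\} \times \N$ onto
$\{M, M+1, \ldots\}$. For $z \in 2^{\N}$, define a fully supported
probability measure $\lambda_{z}$ on $\N = \{0,1,\ldots\}$ by
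\[
\lambda_{z}(m) = \sum_{j \in \N} (1 + z_{j})\,4^{-q(m,j)^{2}}
\quad (m \geq 1),
\qquad
\lambda_{z}(0) = 1 - \sum_{m \geq 1}\lambda_{z}(m) > 1 - \eps.
\]
Let $N_{k}$ be the set of all $f_{*}\lambda_{z}$, where $z \in 2^{\N}$
and $f: \N \to 2^{k}$ is not constant.

Such a point determines both $f$ and $z$. Its only coordinate greater
than $1/2$ is the one indexed by $f(0)$. For $v \neq f(0)$, the
coordinate $v$ has a base-$4$ expansion that avoids the digit $3$, and a
number has at most one such expansion. The digit in position
$q(m,j)^{2}$ is $1 + z_{j}$ if $f(m) = v$, and is $0$ otherwise. This
recovers $f$, and it recovers $z$ because $f$ is not constant. Thus
$(z,f) \mapsto f_{*}\lambda_{z}$ is a continuous injection on the Polish
space of these pairs. By the Lusin--Souslin theorem
\cite[Theorem 15.1]{Kechris}, it maps Borel sets to Borel sets.

A nonzero coordinate other than the largest has infinitely many nonzero
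digits, all in square positions, so it is irrational. For each $l$, the
index $f(0)$ and the first $l^{2}$ digits of the other coordinates can
be chosen in at most $2^{k}3^{l2^{k}}$ ways. They determine the point to
within $O(4^{-l^{2}})$, with a constant depending only on $k$. This
gives dimension $0$ and proves (a).

For (b), we let $z$ encode, for each $k$-ary $S \in \Lambda$, a sequence
of functions $\N \to 2^{k}$, called its \emph{$S$-list}. The space of
all such families of lists is a Stone space, so we can fix a continuous
decoding under which every family occurs. Define the Borel set
\[
\tilde{S} = (S \setminus N_{k}) \cup
\{f_{*}\lambda_{z} : \text{$f$ is not constant and is on the $S$-list
of $z$}\}.
\]
By injectivity, for nonconstant $f$ we have
$f_{*}\lambda_{z} \in \tilde{S}$ exactly when $f$ is on the $S$-list of
$z$.

Take a family of $\tilde\Lambda$-conditions on a Stone space $K$ with
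the finite intersection property, and extend it to an ultrafilter on the
set $\Delta(K)$. ``Almost all'' refers to this ultrafilter. Call a
clopen set \emph{negligible} if it is null for almost all $\mu$, and let
$F$ be the complement of the union of the negligible sets. Since $K$ is
compact, a clopen set is negligible exactly when it misses $F$. In
particular, $F \neq \emptyset$. Choose $e: \N \to F$ with dense range.

Choose $z$ so that, for each $S$, the nonconstant functions on its
$S$-list are exactly the nonconstant functions $g \circ e$, where
$g: K \to 2^{k}$ is continuous and $g_{*}\mu \in \tilde{S}$ for almost
all $\mu$. There are countably many of these, and constant functions can
be used to fill out the list. Put $\nu = e_{*}\lambda_{z}$. We show that
$\nu$ satisfies a condition exactly when almost all $\mu$ do. Let $g$ be
the continuous map occurring in the condition.

If $g \circ e$ is constant with value $v$, then $g = v$ on $F$. Hence
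$g_{*}\mu = \delta_{v} = g_{*}\nu$ for almost all $\mu$, and the claim
holds whatever the modality is.

Suppose that $g \circ e$ is not constant. If the modality is $B^{1}$,
then $g^{-1}(0)$ meets the range of $e$. It therefore has positive mass
under $\nu$ and under almost all $\mu$, and the claim follows. If the
modality is $\tilde{S}$, then
$g_{*}\nu = (g \circ e)_{*}\lambda_{z}$ lies in $\tilde{S}$ exactly when
$g \circ e = g' \circ e$ for some continuous $g'$ such that
$g'_{*}\mu \in \tilde{S}$ for almost all $\mu$. For any such $g'$, the
clopen set where $g$ and $g'$ differ misses $F$, so
$g_{*}\mu = g'_{*}\mu$ for almost all $\mu$. Thus
$g_{*}\nu \in \tilde{S}$ exactly when $g_{*}\mu \in \tilde{S}$ for almost
all $\mu$.

So $\nu$ satisfies every condition in the given family, and
$\tilde\Lambda$ is one-step compact. Proposition~\ref{pro:can}(c)
completes the proof.
\end{proof}

By (a), replacing each $S$ with $\tilde{S}$ changes no truth value in any
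finite model with rational probabilities. Starting from $\LQ$, we obtain
a compact language that distinguishes probability $1/3$ from probability
$1/2$. So Theorem~\ref{thm:tame} fails without tameness.

Corollary~\ref{cor:diam}(b) says that a compact language with $B^{1}$
confuses each belief in $\PP_{t}$ with beliefs that are nearly point
masses. Our last result shows that every confusion can be made to
involve such a belief.

\begin{corollary} \label{cor:sharp}
For every $0 < \eps \leq 1/3$ there is a countable set of modalities,
containing $B^{1}$ and generating a compact language, with the following
property. If $\mu \sim \nu$ are measures on a Stone space and neither
has an atom of mass at least $1 - \eps$, then $\mu = \nu$. In
particular, each $\PP_{t}$ contains at most one measure without such an
atom.
\end{corollary}

\begin{proof}
For rational $\theta \in [0,1]$, let $S^{\theta} \subseteq \Delta(2^{3})$
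say that the first argument has probability at least $\theta$. Apply
Theorem~\ref{thm:pert} to these modalities.

Let $\mu$ and $\nu$ be as stated. Every point has a clopen neighborhood
of $\mu$-mass less than $1 - \eps$, so there is a finite clopen
partition into such sets. If one of them has mass at least $\eps$, call
it $A$. Otherwise, form $A$ by adding them one at a time until the mass
first reaches $\eps$. In both cases $\eps \leq \mu(A) \leq 1 - \eps$.
Choose $A'$ in the same way for $\nu$.

For any clopen $C$, let $g$ be the triple of indicators of $C$, $A$, and
$A'$. Neither $g_{*}\mu$ nor $g_{*}\nu$ has a coordinate greater than
$1 - \eps$, so both lie outside $N_{3}$. Since $\mu \sim \nu$, we have
$\mu(C) \geq \theta$ exactly when $\nu(C) \geq \theta$, for every
rational $\theta$. Hence $\mu = \nu$. The last assertion follows from
Proposition~\ref{pro:can}(a).
\end{proof}

\section{Conclusion} \label{sec:con}

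Among countable languages generated by Boolean connectives and Borel
probability modalities, with at least two agents, none is both compact
and able to confine a possibly positive probability below a bound less
than $1$. The departure from finitary consistency in \cite{BH} is
therefore needed for every such language that describes types, even
approximately. Among tame languages, probability-$1$ belief is the most
that compactness allows. Among arbitrary ones, a compact language can
separate all beliefs that are bounded away from point masses, but it
cannot assert that a belief is one of them. All of this concerns
compactness over the class of all probability models. The canonical
construction of \cite{BH} also takes a class of models as a parameter,
and we leave open which restricted classes admit a compact language that
separates their types.

\end{document}
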